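# Divergence Despite Optimality in Fee Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ethereum's EIP-1559 adjusts a base fee after each block to keep blocks at a target size on average. Leonardos, Reijsbergen, Monnot and Piliouras bounded the long-term average block size between the target and a level about 6.27% above it, however chaotic the base fee may be. We show that this average need not exist, and that one trajectory can nearly attain both bounds. In their mean-field model with stationary demand we construct, for each $\varepsilon>0$, a market with only two user valuations in which the running average comes within $\varepsilon$ of each bound infinitely often. This holds for every initial base fee outside a set of Hausdorff dimension zero. At Ethereum's parameters, the same happens for almost every initial fee with normally distributed valuations, for a suitable variance and arrival rate. With Poisson arrivals, the long-term utilization of our two-valuation market has no limit as the market is scaled up. Finally, among rules that multiply the fee by a continuous, strictly increasing function of the block size, only the exponential rule always has a long-term average. All our markets are finely tuned.

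## 1 Introduction

Every node of a blockchain must process every transaction, so block space has to be rationed. Ethereum does this through EIP-1559 [4], which posts a *base fee* that rises after blocks above a target size $T$ and falls after blocks below it. Individual blocks may be twice as large as the target. The mechanism is meant to control their long-term average.

The base fee can be chaotic even when demand never changes [9]. Leonardos, Reijsbergen, Monnot and Piliouras [10] showed that the average is nevertheless under control. Writing $G_N$ for the average size of the first $N$ blocks, their main theorem states that, at Ethereum's parameters and for any valuation distribution,

$$T\le\lim_{N\to\infty}G_N\le UT,\qquad U\approx1.0627 .$$

Their proof bounds the limit points of $G_N$ and takes the existence of the limit for granted. Their simulations show averages that vary regularly with the parameters. One might therefore hope to improve the theorem by assigning to each market its own value in $[T,UT]$, or at least a shorter interval.

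In this paper we show that no such improvement is possible in general, even if the market and the initial fee are known exactly. In the mean-field model of [10], a stationary market can spend ever longer periods alternately near the target and near the worst case.

- **Two valuations suffice.** There are such markets in which $G_N$ sweeps all but an arbitrarily small part of $[T,UT]$ infinitely often, for all initial fees outside a set of dimension zero (Theorem 1).
- **Only the exponential rule escapes.** Every other continuous, strictly increasing multiplicative rule has divergent averages in some market with at most three valuations (Theorem 2).
- **Smooth demand does not help.** At Ethereum's parameters, the sweep occurs for almost every initial fee in certain markets with normal valuations (Theorem 3).
- **Noise moves the divergence elsewhere.** With Poisson arrivals, the long-term utilization of the market of Theorem 1 alternates between nearly $1$ and nearly $U$ along a sequence of market sizes (Theorem 4).

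**Outline:** Section 2 reviews earlier work. Sections 3 and 4 describe the model and the update rules. Section 5 contains the results, Section 6 discusses their sharpness and scope, and Section 7 concludes. Deferred proofs are in the appendix.

## 2 Background and Related Work

**EIP-1559:** The incentives of the mechanism are analyzed in [13], and its convergence and Li–Yorke chaos in [9]. The closest work is [10], which proves the bounds above, observes numerically that the upper one is tight, and shows that the exponential variant meets the target exactly. Later papers study the welfare [1] and economic security [2] of that variant, and stability across several chains [15]. As noted in [15], the upper bound corresponds to blocks that are all full or empty. We are not aware of an earlier example in which the average block size fails to converge under stationary demand.

**Interval translation maps:** With finitely many valuations, the logarithm of the base fee evolves by a piecewise translation, a type of map introduced in [3]. Our construction embeds a family studied by Bruin and Troubetzkoy [5] in the fee dynamics. The induction step of Lemma 2 is their renormalization. They also show that rapidly growing renormalization parameters give two ergodic measures [5, Theorem 11]. These measures live on a Cantor set of Lebesgue measure zero, whereas we need to follow almost every initial fee and to place the two regimes at the ends of $[T,UT]$.

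**Divergent averages:** Hofbauer and Keller [8] found quadratic maps whose time averages diverge almost everywhere. Theorem 3 adapts their idea, using a Baire category argument in the spirit of Talebi [14]. Theorem 4 is analogous to the non-convergence of Gibbs states at zero temperature [6].

## 3 Model and Notation

We use the model of [10].

**Markets:** Blocks have target size $T$ and maximum size $kT$, where $k>1$. A *market* consists of an arrival rate $\lambda>1$ and the distribution of a valuation $v>0$. Before each block, $\lambda T$ unit-size transactions arrive. Those that are not included leave.

**Block sizes:** A transaction is eligible for block $n$ if its valuation is at least the base fee $b_n$. Except in Section 5.4 we use the mean-field approximation, in which block $n$ has size $g_n=s_nT$ with

$$s_n=s(b_n),\qquad s(b):=\min\{k,\ \lambda\,\mathbb P(v\ge b)\}.$$

The running average is $G_N:=\frac1N\sum_{n<N}g_n$.

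## 4 Fee Market Mechanisms: Multiplicative Update Rules

**Definition 1.** A *response function* is a continuous, strictly increasing function $r:[0,k]\to\mathbb R$ with $r(1)=0$. It defines the update rule

$$\ln b_{n+1}=\ln b_n+r(s_n).$$

EIP-1559 has $r(s)=\ln(1+d(s-1))$ with $d\in(0,1)$. Ethereum uses $d=1/8$ and $k=2$. *Exponential EIP-1559* is the case in which $r(s)$ is proportional to $s-1$.

For $0\le s_-<1<s_+\le k$, the chord of $r$ between $s_-$ and $s_+$ vanishes at

$$m(s_-,s_+):=\frac{s_-\,r(s_+)-s_+\,r(s_-)}{r(s_+)-r(s_-)} .$$

For EIP-1559 we put $U:=m(0,k)$. When $k=2$, this is the constant $2\,[1-\ln(1+d)/\ln(1-d)]^{-1}$ of [10]. The argument given there proves the following.

**Proposition 1 ([10]).** *For every response function, market and initial fee,*

$$\frac1N\sum_{n<N}r(s_n)\to0. \tag{1}$$

*Hence $G_N\to T$ under the exponential rule, and $T\le\liminf G_N\le\limsup G_N\le UT$ under EIP-1559.*

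*Proof.* We have $s(b)>1$ for small $b$ and $s(b)<1$ for large $b$. The steps of $\ln b_n$ are bounded, so $\ln b_n$ is bounded and (1) follows by telescoping. For EIP-1559, $r$ lies below its tangent at $1$ and above its chord over $[0,k]$. ∎

## 5 Analysis: Divergence of Average Block Sizes

### 5.1 EIP-1559 with Two Valuations

Our main result is the following.

**Theorem 1.** *Consider EIP-1559 with any $d\in(0,1)$ and $k>1$, and let $\varepsilon>0$. There is a market with two valuations and $\lambda<k$ such that, for every $b_0$ outside a set of Hausdorff dimension zero,*

$$\liminf_{N\to\infty}G_N\le(1+\varepsilon)T\qquad\text{and}\qquad\limsup_{N\to\infty}G_N\ge(U-\varepsilon)T. \tag{2}$$

Since $G_{N+1}-G_N\to0$, every value between the two is also a limit point.

The idea is to let the high-value users alone fill slightly more than the target. While the fee lies between the two valuations, it creeps upwards and blocks are almost on target. Once it passes the higher valuation, it enters an almost periodic cycle of empty and nearly full blocks. We tune the market so that this alternation repeats on infinitely many time scales, each much longer than all earlier ones together.

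We prove a statement about general rules. Theorem 1 is the case $s_-=0$, $s_+=k$.

**Proposition 2.** *Let $r$ be a response function, $0\le s_-<1<s_+\le k$ and $\varepsilon>0$. There is a market with $\lambda<k$ and at most three valuations (two if $s_-=0$) with the following property. For every $b_0$ outside a set of Hausdorff dimension zero, $G_N/T$ has a limit point within $\varepsilon$ of $1$ and a limit point within $\varepsilon$ of $m(s_-,s_+)$.*

**Scales:** Let $K\ge2$ be an integer. Define

$$Q_j:=K_0K_1\cdots K_{j-1},\qquad K_j:=(KQ_j)^{j+2}\qquad(j\ge0,\ Q_0=1).$$

**Lemma 1.** *There are positive numbers $L_0,L_1,\dots$ such that, for all $j$,*

$$L_j=K_jL_{j+1}+L_{j+2}-L_{j+3}\qquad\text{and}\qquad K_j\le L_j/L_{j+1}\le K_j+1. \tag{3}$$

**The market:** Let $p,q$ be coprime positive integers with $p/q<r(s_+)/|r(s_-)|$. Consider the integer orbit

$$z_0=0,\qquad z_{i+1}=\begin{cases}z_i+q,&z_i\le0,\\ z_i-p,&z_i\ge1.\end{cases}$$

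This is addition of $q$ modulo $p+q$ on $\{1-p,\dots,q\}$. It visits each of these integers once and returns to $0$ after $p$ upward and $q$ downward steps. Suppose that it reaches $1$ after $p'$ upward and $q'$ downward steps, so that $p'q-q'p=1$. Put

$$a:=p(L_0-L_2)+p'L_2,\qquad c:=q(L_0-L_2)+q'L_2 .$$

Then

$$p'c-q'a=L_0-L_2,\qquad pc-qa=-L_2. \tag{4}$$

Multiply all $L_j$ by the constant that makes $c=-r(s_-)$. As $K\to\infty$, we have $L_0\to c/q$, $L_1\to0$ and $a\to pc/q<r(s_+)$. For large $K$ we may thus define $\lambda:=r^{-1}(a)$ and $s_\circ:=r^{-1}(L_1)$, and these satisfy $1<s_\circ<\lambda<k$.

The market has valuations $e^{-L_0}<e^{-L_1}<e^{a}$, which arrive at rates $\lambda-s_\circ$, $s_\circ-s_-$ and $s_-$ respectively. The variable $u=-\ln b$ evolves by

$$S(u)=\begin{cases}u-a,&u\ge L_0&\text{(letter $\mathsf H$, size $\lambda$)},\\ u-L_1,&L_1\le u<L_0&\text{(letter $\mathsf M$, size $s_\circ$)},\\ u+c,&u<L_1&\text{(letter $\mathsf E$, size $s_-$)}.\end{cases}$$

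If $s_->0$, this description holds on $[-a,\infty)$. That set is invariant and is reached after finitely many empty blocks, which we ignore.

**Words:** Write $u\xrightarrow{W}u'$ if the orbit of $u$ first spells the word $W$ and is then at $u'$. Let $A_0:=\mathsf M$. Let $A_1$ be the word of the integer cycle, with $\mathsf E$ for upward and $\mathsf H$ for downward steps. Let $C_0$ be its prefix of length $p'+q'$. Define

$$A_{j+2}:=C_jA_j^{K_j},\qquad C_{j+1}:=C_jA_j^{K_j-1}.$$

**Lemma 2.** *If $K$ is large enough, the following hold.*

*(i) Every orbit of $S$ enters $[0,L_0)$. The entry time is bounded on bounded sets of starting points.*

*(ii) For every $j\ge0$,*

$$u\xrightarrow{A_j}u-L_{j+1}\ \text{ for }u\in[L_{j+1},L_j),\qquad u\xrightarrow{C_j}u+L_j-L_{j+2}\ \text{ for }u\in[0,L_{j+2}).$$

Lemma 2 lets us read off an entire trajectory from the digits of its starting point.

*Proof of Proposition 2.* Let $D_j:=(p+q)\prod_{i<j}(K_i+1)\le(p+q)Q_j^2$. Induction gives

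$$|A_j|,\ |A_{j+1}|,\ |C_j|\le D_j,\qquad\sum_{i<j}K_i|A_i|\le D_j. \tag{5}$$

*The two regimes.* Let $\mu_j$ be the mean size of the letters of $A_j$. Then $\mu_0=s_\circ$ and $\mu_1=(ps_-+q\lambda)/(p+q)$. Since $A_{j+2}=C_jA_j^{K_j}$,

$$|\mu_{j+2}-\mu_j|\le kD_j/K_j\le k(p+q)K^{-j-2}.$$

Choose $p/q$ close to $r(s_+)/|r(s_-)|$, and then $K$ large. This ensures that

$$|\mu_j-1|<\varepsilon/2\ \text{ for even }j,\qquad|\mu_j-m(s_-,s_+)|<\varepsilon/2\ \text{ for odd }j. \tag{6}$$

*Trajectories.* Expand $u\in[0,L_0)$ greedily by setting

$$u^{(0)}=u,\qquad e_j=\lfloor u^{(j)}/L_{j+1}\rfloor,\qquad u^{(j+1)}=u^{(j)}-e_jL_{j+1}.$$

Then $u^{(j)}\in[0,L_j)$ and $0\le e_j\le K_j$. By Lemma 2(ii), for every $j$ the orbit of $u$ begins with

$$A_0^{e_0}A_1^{e_1}\cdots A_j^{e_j}. \tag{7}$$

By (5), at most $(p+q)Q_j^2$ letters precede the last run. So if $e_j\ge Q_j^3$, the running average at the end of (7) is $\mu_j+O(1/Q_j)$. If this holds for all large $j$, then (6) gives the two limit points.

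*Exceptional points.* The set $E_j:=\{u:e_j<Q_j^3\}$ is covered by at most $Q_j^2$ intervals, one for each choice of the earlier digits. Each has length

$$Q_j^3L_{j+1}\le L_0Q_j^2/K_j\le L_0Q_j^{-j}.$$

Since $Q_j\ge2^j$, the series $\sum_jQ_j^{2-j\kappa}$ converges for every $\kappa>0$. Hence the points that lie in infinitely many $E_j$ form a set of Hausdorff dimension zero. By Lemma 2(i), every exceptional starting point on the real line lies in one of countably many translates of this set. Passing from $u$ to $b=e^{-u}$ preserves dimension. ∎

For example, take Ethereum's parameters, $p=7$, $q=8$ and large $K$. The two valuations then differ by about 1.7%, $\lambda\approx1.99$, and the average swings between about $1.000\,T$ and $1.062\,T$.

### 5.2 Exponential EIP-1559

The exponential rule is known to give the right average. It is also the only rule of its kind that always gives an average.

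**Theorem 2.** *If a response function $r$ is not proportional to $s-1$, then there is a market with at most three valuations in which $G_N$ diverges for every $b_0$ outside a set of Hausdorff dimension zero.*

*Proof.* The equation $m(s_-,s_+)=1$ says that $r(s_-)/(s_--1)=r(s_+)/(s_+-1)$. By assumption it fails for some pair. Apply Proposition 2 to this pair with $\varepsilon<|m(s_-,s_+)-1|/2$. ∎

In particular, a higher-order polynomial approximation of the exponential multiplier can shrink the oscillation but cannot remove it.

### 5.3 Normal Valuations

Two-valuation demand is discontinuous and has no exact market-clearing price. Neither feature is essential.

**Theorem 3.** *Consider EIP-1559 with $d=1/8$ and $k=2$, and let $\varepsilon>0$. There are $\lambda\in(1,2)$ and $\sigma>0$ such that, with arrival rate $\lambda$ and $\mathcal N(1,\sigma^2)$ valuations, (2) holds for Lebesgue-almost every $b_0$.*

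Users with negative valuations never transact and may be discarded. Let $\varphi$ and $\overline\Phi$ be the standard normal density and tail. The fee map is

$$f(b)=b\left(1-d+d\lambda\overline\Phi(t)\right),\qquad t=(b-1)/\sigma .$$

Its only positive fixed point is the market-clearing price $b^*=1+\sigma\overline\Phi^{-1}(1/\lambda)$.

Put $c=-r(0)$. Choose large coprime $p,q$ with $p/q$ slightly below $r(2)/c$, so that $\lambda_0:=r^{-1}(pc/q)<2$ satisfies

$$\lambda_0\,\frac{q-1}{p+q-1}>U-\varepsilon. \tag{8}$$

Below, $\lambda$ lies in a small fixed neighborhood of $\lambda_0$. Asymptotic statements refer to $\sigma\to0$ and are uniform in $\lambda$.

**Lemma 3.** *For small $\sigma$ the following hold.*

*(i) The map $f$ has exactly two critical points $x_-<1<x_+$, both nondegenerate. They satisfy $x_\pm\to1$, $|x_\pm-1|/\sigma\to\infty$, $s(x_-)=\lambda-o(\sigma)$ and $s(x_+)=o(\sigma)$.*

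*(ii) The interval $\Omega=[f(x_+),f(x_-)]$ is invariant and absorbs every orbit. On it, $f$ has negative Schwarzian derivative.*

*(iii) The map $f$ sends $Z=[x_-,x_+]$ decreasingly onto $\Omega\supset Z$. The inverse branch $\gamma:\Omega\to Z$ has Lipschitz constant at most $1/2$ on $Z$. If $b,f(b)\in Z$, then $s(b)=1+o(1)$.*

We use the arrival rate to pin down one critical orbit, and the variance to steer the other.

**Lemma 4.** *For small $\sigma$ there is a continuous choice $\lambda=\lambda(\sigma)\to\lambda_0$ such that $f^{p+q}(x_-)=b^*$. Along this curve, for every small $\sigma_1$ there are $\sigma_2\in(0,\sigma_1)$ and $n$ such that $\operatorname{sgn}(f^n(x_+)-b^*)\in\{-1,0,1\}$ is not constant on $\Sigma=[\sigma_2,\sigma_1]$.*

Let $Y$ be the set of $\sigma\in\Sigma$ at which the sequence $(\operatorname{sgn}(f^n(x_+)-b^*))_{n\ge0}$ is not locally constant. It is compact, and it is nonempty because $\Sigma$ is connected.

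**Lemma 5.** *If $\sigma_1$ is small enough, each of the following holds on a dense subset of $Y$:*

*(a) $\limsup G_N<(1+\varepsilon)T$ for almost every $b_0$;*

*(b) $\liminf G_N>(U-\varepsilon)T$ for almost every $b_0$.*

*Proof of Theorem 3.* For $i\ge2$, let $O_i$ consist of those $\sigma\in Y$ for which some $N\ge i$ satisfies

$$\operatorname{Leb}\{b_0\in[1/i,i]:G_N\ge(1+\varepsilon)T\}<2^{-i}.$$

Define $O_i'$ in the same way with the event $G_N\le(U-\varepsilon)T$. Since $G_N$ is continuous in $(\sigma,b_0)$, these measures are upper semicontinuous in $\sigma$. So $O_i$ and $O_i'$ are open in $Y$, and they are dense by Lemma 5. By Baire's theorem some $\sigma$ lies in all of them. For this $\sigma$, the Borel–Cantelli lemma gives (2) for almost every $b_0$. ∎

### 5.4 Poisson Arrivals

The mean-field model stands in for a large random market. Suppose now that the number of arrivals before each block is Poisson with mean $\lambda T$, independently across blocks, and that valuations are i.i.d. The block size is the number of eligible transactions, capped at $kT$. One might expect the noise to select a single average as $T$ grows.

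**Theorem 4.** *The market of Theorem 1 can be chosen so that there are integers $T_j\to\infty$ with the following property under Poisson arrivals. For all large $j$, for $T=T_j$ and for every $b_0$, almost surely*

$$\limsup_{N\to\infty}G_N\le(1+\varepsilon)T\ \text{ if $j$ is even},\qquad\liminf_{N\to\infty}G_N\ge(U-\varepsilon)T\ \text{ if $j$ is odd}.$$

In words, two large chains with the same valuations and the same demand per unit of capacity can sit at opposite ends of the interval. The reason is that noise of a suitable size erases all scales below $L_j$ and leaves the word $A_j$ dominant. The proof is in the appendix.

## 6 Discussion

**Sharpness:** Theorem 1 cannot hold with one valuation and small $\varepsilon$. At Ethereum's parameters, it cannot hold with $\varepsilon=0$ in any market.

**Proposition 3.** *(i) In a market with one valuation, $G_N$ converges for every response function and every $b_0$. (ii) Under EIP-1559 with $d=1/8$ and $k=2$, in any market, $\limsup G_N=UT$ implies that $G_N$ converges.*

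**The role of chaos:** The map $S$ has slope one, so it has no exponential sensitivity to initial conditions. Its first $N$ letters can change only at points $L_i+n_1a+n_2L_1-n_3c$ with $i\in\{0,1\}$ and $0\le n_1,n_2,n_3<N$. There are therefore only $O(N^3)$ block histories of length $N$. Averages can diverge in a market with zero entropy.

**The block limit:** The discussion in [10] suggests that the upper bound does not depend on $k$. Theorem 1 shows that $U=m(0,k)$ is the best constant for each $k$. For $d=1/8$ and $k=4$ it is about $1.18$.

**Scope:** Our markets are finely tuned, and the swings take rapidly increasing times. We do not claim that divergence is typical, and our results are consistent with the stable empirical averages reported in [10]. They limit what a theorem covering all markets, or all normal markets, can assert.

## 7 Conclusions

The bounds of [10] hold for the limit points of the average block size, but the limit itself need not exist. One stationary market can use up nearly the whole interval between the bounds from almost every initial fee. Among the rules of Definition 1, only the exponential rule excludes divergence, which adds to the case for adopting it. It remains open how large the set of divergent markets is in terms of Hausdorff dimension, and whether divergence persists when excluded transactions stay in the pool.

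## A Omitted Proofs

### A.1 Two Valuations

*Proof of Lemma 1.* Fix $J$, set $(L_J,L_{J+1},L_{J+2})=(1,0,0)$, and run the recursion backwards. Inductively the sequence is nonnegative and nonincreasing, so $0\le L_{j+2}-L_{j+3}\le L_{j+1}$. This gives the inequalities in (3) for $j<J$. Normalize to $L_0=1$ and let $J\to\infty$ along a subsequence on which every $L_j$ converges. The limits are positive because $L_{j+1}\ge L_j/(K_j+1)$. ∎

*Proof of Lemma 2.* (i) Outside $[0,L_0)$, $S$ agrees with the map $\rho$ that subtracts $a$ when $u\ge0$ and adds $c$ when $u<0$. Every $\rho$-orbit reaches $[-a,c)$, in a time that is bounded on bounded sets. There $\rho$ is the rotation by $c$ modulo $a+c$. By (4), $\rho^{p+q}$ is the rotation by $-L_2$. So the orbit visits $[0,L_2)\subset[0,L_0)$ within a further $(p+q)\lceil(a+c)/L_2\rceil$ steps.

(ii) The claim for $A_0$ is the definition of $S$. For $A_1$ and $C_0$, take $u\in[0,L_1)$ and apply the translations prescribed by $A_1$. We have $|c-qL_0|\le qL_2$ and $|a-pL_0|\le pL_2$. Hence, for large $K$, the $i$th point is within $L_1+2pqL_2<L_0$ of $z_iL_0$. The prescribed letter is therefore the true one whenever $z_i\ge2$ or $z_i\le-1$. It is also the true one at $i=0$.

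At the step with $z_i=1$, the point is $u+L_0-L_2$ by (4). This proves the claim for $C_0$. If $u\ge L_2$, this point is at least $L_0$, so its letter is $\mathsf H$ as prescribed. The orbit then completes $A_1$ and ends at $u-L_2$.

Now assume the claims for $A_j$ and $C_j$, and let $u\in[0,L_{j+2})$. By (3),

$$u\xrightarrow{C_j}(u-L_{j+3})+K_jL_{j+1}<L_j.$$

If $u\ge L_{j+3}$, we can apply $A_j$ a further $K_j$ times and arrive at $u-L_{j+3}$. If $u<L_{j+3}$, we can apply it $K_j-1$ times and arrive at $u+L_{j+1}-L_{j+3}$. These are the claims for $A_{j+2}$ and $C_{j+1}$. ∎

### A.2 Normal Valuations

We use two known results on smooth self-maps of a compact interval with finitely many critical points, all nondegenerate. Here $\omega(x)$ denotes the set of limit points of the orbit of $x$.

- **Attractors** (Blokh and Lyubich; see [11, Theorems 2, 4 and 5]). For almost every $x$, one of three cases occurs. Either the orbit converges to a periodic orbit, or $\omega(x)$ is a Cantor set equal to the $\omega$-limit set of a critical point, or $\omega(x)$ is a finite union of nondegenerate intervals that contains a critical point.
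- **Singer's theorem** ([12]; see [7, Theorem II.6.1]). If the Schwarzian derivative is negative, every periodic orbit whose multiplier has modulus at most one attracts a critical point or an endpoint of the interval.

*Proof of Lemma 3.* Differentiation gives

$$f'=1-d+d\lambda\Big(\overline\Phi-\frac{b\varphi}{\sigma}\Big),\qquad f''=\frac{d\lambda\varphi}{\sigma^2}(bt-2\sigma),\qquad f'''=\frac{d\lambda\varphi}{\sigma^3}(4b-3-bt^2).$$

(i) The function $f''$ has one positive zero, so $f'$ first decreases and then increases. It is positive near $0$ and $\infty$, and negative at $1$. This gives exactly two critical points, both nondegenerate. At each of them $b\varphi(t)/\sigma=\Theta(1)$. This forces $b\to1$, $\varphi(t)=\Theta(\sigma)$ and $|t|\to\infty$. Finally, $\overline\Phi(|t|)\le\varphi(t)/|t|=o(\sigma)$.

(ii) We have $b<f(b)\le f(x_-)$ for $b<b^*$, and $f(x_+)\le f(b)<b$ for $b>b^*$. This gives invariance and absorption. By (i), $Z\subset\operatorname{int}\Omega$ and $\Omega\subset[0.8,1.2]$.

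We must show that $2f'f'''<3(f'')^2$ away from the critical points. On $\Omega\setminus Z$ we have $f'>0>f'''$, because $|t|$ is large. Inside $Z$ we have $0<-f'<d\lambda b\varphi/\sigma$, so only the case $f'''\le0$ needs attention. In that case $t^2\ge4-3/b\ge1/4$, and for small $\sigma$,

$$2f'f'''\le2\Big(\frac{d\lambda\varphi}{\sigma^2}\Big)^2(bt)^2<3\Big(\frac{d\lambda\varphi}{\sigma^2}\Big)^2(bt-2\sigma)^2=3(f'')^2 .$$

(iii) If $b,f(b)\in Z$, then $r(s(b))=\ln(f(b)/b)=o(1)$, so $s(b)=1+o(1)$. Hence $t$ is bounded and $f'(b)\to-\infty$. ∎

*Proof of Lemma 4.* Call a step *left* if it starts from $b\le x_-$ and *right* if it starts from $b\ge x_+$. By Lemma 3(i), a left step changes $\ln b$ by $r(\lambda)+o(\sigma)$, and a right step changes it by $-c+o(\sigma)$.

For $\lambda=\lambda_0$, the first $p+q$ steps of $\ln f^i(x_-)$, in units of $c/q$, therefore converge to the cycle

$$y_0=0,\qquad y_{i+1}=\begin{cases}y_i+p,&y_i\le0,\\ y_i-q,&y_i>0.\end{cases}$$

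This cycle visits each of $1-q,\dots,p$ once. The same pattern of $q$ left and $p$ right steps occurs for $\lambda$ near $\lambda_0$. Thus

$$\ln f^{p+q}(x_-)-\ln x_-=q\,r(\lambda)-pc+o(\sigma), \tag{9}$$

and $q\,r(\lambda)-pc$ changes sign at $\lambda_0$.

The $\lambda$-derivative of $f^{p+q}(x_-)$ is bounded below by a positive constant. Indeed, this is true of $f(x_-)$, and at the later points $\partial_\lambda f\ge0$ and $f'\ge3/4$. On the other hand, $\partial_\lambda b^*=O(\sigma)$. So $f^{p+q}(x_-)=b^*$ has a unique solution $\lambda(\sigma)$, which is continuous and tends to $\lambda_0$. Since $(b^*-x_-)/\sigma\to\infty$, equation (9) gives $q\,r(\lambda)-pc\ge2\sigma$ along this curve.

The orbit of $x_+$ begins with a right step and a left step, which bring it near $y_2$. It then follows the cycle up to time $p+q$. Extend this left/right pattern periodically. Say that the orbit *fails* at a left time if it is at least $x_-$, and at a right time if it is below $x_+$.

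Until the first failure, any $p+q$ consecutive steps raise $\ln b$ by at least $\sigma$. Hence the first failure cannot occur at a right time. Since the orbit is bounded, a failure must occur. So at $\sigma=\sigma_1$ there is a left time $n$ with $f^n(x_+)\ge x_-$.

Keep $n$ fixed and let $\sigma\to0$. At each left time up to $n+p+q$, in the absence of earlier failures, $\ln b$ converges to a negative number. So for a small enough $\sigma_2$ there is no failure up to time $n+p+q$. At $\sigma_2$ we then have $f^n(x_+)<x_-$ and $f^{n+p+q}(x_+)\ne b^*$. By continuity, some $\sigma\in(\sigma_2,\sigma_1]$ has $f^n(x_+)=x_-$, and hence $f^{n+p+q}(x_+)=b^*$. ∎

*Proof of Lemma 5.* Call $x_-$ and $\gamma(x_-)$ *markers*. Both are eventually mapped to $b^*$. They divide the fees into a *left* cell, a *central* cell containing $b^*$, and a *right* cell containing $x_+$. The *code* of an orbit that avoids the markers is its sequence of cells.

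We have $s(b)\ge\lambda_0-o(1)$ on the left cell, and $s(b)=1+o(1)$ when $b$ and $f(b)$ are both central. So, for small $\sigma_1$, the inequality in (a) holds for an orbit whose consecutive letters are both central with frequency close enough to one. By (8), the inequality in (b) holds if left letters have frequency close enough to $(q-1)/(p+q-1)$.

Let $V\subset\Sigma$ be an interval neighborhood of a point $\sigma_0\in Y$. For each of (a) and (b) we find a point of $V\cap Y$ where it holds.

*Step 1: a periodic critical orbit with the desired code.* There are $n$ and $\sigma_a,\sigma_b\in V$ such that $f^n(x_+)-b^*$ vanishes at $\sigma_a$ but not at $\sigma_b$.

Let $\eta:Z\to\Omega$ be the inverse branch of $f^{p+q-2}$ along $y_2,\dots,y_{p+q-1}$. It exists for small $\sigma$, because these integers are nonzero and lie in $(-q,p)$, while $Z$ shrinks to $\{1\}$. Exactly $q-1$ of its steps are in the left cell. The points

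$$w_{i,l}=\gamma^i(\gamma\eta)^l(x_+)$$

depend continuously on $\sigma$ and reach $x_+$ after $i+l(p+q-1)$ steps. They differ from $b^*$, lie within $2^{-i}|Z|$ of it, and change side when $i$ increases by one.

So there is an $i_0$, independent of $l$, with the following property. For $i\ge i_0$ of the appropriate parity, $f^n(x_+)-w_{i,l}$ has opposite signs at $\sigma_a$ and $\sigma_b$. It therefore vanishes at some $\sigma_s\in V$. There $f^\Pi(x_+)=x_+$, where $\Pi=n+i+l(p+q-1)$.

For (a), take $l=0$ and $i$ large, so that a period contains $i$ consecutive central letters. For (b), take $i\in\{i_0,i_0+1\}$ and $l$ large. In both cases the periodic code $\pi$ of $x_+$ has the desired frequencies.

*Step 2: moving to $Y$.* A parameter at which $x_+$ is periodic is not in $Y$. Indeed, the cycle is superattracting, so at nearby parameters the orbit of $x_+$ stays close to it forever. Let $\sigma'\in V$ be the first point of $Y$ on the way from $\sigma_s$ to $\sigma_0$, and let $W$ be the closed interval between $\sigma_s$ and $\sigma'$.

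On $W\setminus\{\sigma'\}$ the orbit of $x_+$ avoids $b^*$. It thus avoids the markers and has code $\pi$. At $\sigma'$ it visits the closure of the right cell every $\Pi$ steps, so it again avoids $b^*$ and has code $\pi$.

Let $J$ be the closed interval between $x_+$ and $f^\Pi(x_+)$. We claim that no $f^i(J)$ contains a marker, for any $\sigma\in W$. Suppose that this holds for all earlier images. Then the only turning point they can contain is $x_+$, so the endpoints of $f^i(J)$ lie on the orbit of $x_+$. These endpoints vary continuously, never equal a marker, and coincide at $\sigma_s$. Hence no marker lies between them, and the claim follows by induction.

At $\sigma'$ the interval $J$ is nondegenerate, since $\sigma'\in Y$. All its points have code $\pi$.

*Step 3: almost every orbit at $\sigma'$.* Only countably many points converge to periodic orbits with multiplier of modulus greater than one. The endpoints of $\Omega$ are critical values, and $x_-$ lands on the repelling point $b^*$. Since preimages of null sets under $f$ are null, the two cited results leave the following cases for almost every $b_0>0$.

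- *$\omega(b_0)=\omega(x_+)$.* Every point of this compact invariant set visits the closure of the right cell once in every $\Pi$ steps. So the set contains neither $b^*$ nor a marker, and by continuity its points have shifts of $\pi$ as their codes.
- *$\omega(b_0)$ is a finite union of intervals and contains $b^*$.* It then contains the interval between $b^*$ and some $\gamma^i(x_+)$. The iterates of this interval cover $[b^*,x_+]$ and then $\Omega$. So the orbit of $b_0$ enters $J$.
- *$\omega(b_0)$ is a finite union of intervals that contains a critical point but not $b^*$.* By invariance it contains no marker, so the critical point is $x_+$. The code equals $\pi$ throughout the component containing $x_+$, and the orbit of $b_0$ enters this component.

In each case, every sufficiently late window of $\Pi+1$ letters in the code of $b_0$ occurs in $\pi$. So letters and consecutive pairs have the same frequencies as in $\pi$. ∎

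### A.3 Poisson Arrivals

*Proof of Theorem 4.* Use the market of Section 5.1 with $s_-=0$ and $s_+=k$, and take $T=T_j:=K_j$. The notation $\tilde O$ hides factors $CQ_j^C$, with $C$ independent of $j$. These factors are $T^{o(1)}$, because $T\ge Q_j^{j+2}$. By (6), it suffices to show that almost surely

$$\limsup_{N\to\infty}|G_N/T-\mu_j|=\tilde O(T^{-1/8}). \tag{10}$$

Let $\Lambda=L_j\mathbb Z$. By (3), $1/L_j=\tilde O(1)$ and $L_{j+1}=O(1/T)$. For $j\ge2$, each of $L_0,L_1,L_2$ is an integer combination of $L_j,L_{j+1},L_{j+2}$ with coefficients $\tilde O(1)$. Hence both thresholds and all three translations of $S$ lie within $\tilde O(1/T)$ of $\Lambda$.

Write $u_{n+1}=S(u_n)+\xi_n$, where $\xi_n=r(s(b_n))-r(g_n/T)$. If $u_n<L_1$, then $\xi_n=0$. Otherwise $g_n$ is a Poisson variable with mean $s_\circ T$ or $\lambda T$, capped at $kT$. The cap binds with probability exponentially small in $T$, and $r$ is smooth with $r'>0$ on $[0,k]$. So, conditionally on the past,

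$$|\mathbb E\xi_n|=O(1/T),\qquad\operatorname{Var}\xi_n=\Theta(1/T),\qquad\mathbb E|\xi_n|^3=O(T^{-3/2}).$$

Below, *density* means upper density of a set of times, and all statements hold almost surely. By the strong law for bounded martingale differences, the upper time average of $|\xi_n|$ is $O(T^{-1/2})$. In particular, we may replace $g_n/T$ by $s(b_n)$ in (10).

*Step 1: the fee is usually in a bounded range.* Eventually $u_n\ge-r(k)$ for all $n$. From then on, runs of times with $u_n<L_1$ have length $O(1)$.

The quantity $\max\{u_n-L_0-c,0\}$ can increase only when $|\xi_n|>a/2$, and then by at most $c$. It falls by at least $a/2$ when $u_n>L_0+c+a$ and $|\xi_n|\le a/2$. So the times with $u_n>L_0+c+a$ have density $O(T^{-1/2})$.

*Step 2: $u_n$ is usually far from $\Lambda$.* Let $\delta=T^{-1/4}$, which is below $L_j/4$ for large $j$. Put

$$\chi(u)=\max\{0,\ 1-\operatorname{dist}(u,\Lambda)/(2\delta)\}.$$

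There is an $L_j$-periodic function $\psi$ with $\psi''=\chi-2\delta/L_j$. It satisfies $|\psi'|\le4\delta$, and $\psi''$ has Lipschitz constant $1/(2\delta)$.

Modulo $\Lambda$, the increment $u_{n+1}-u_n$ equals $\xi_n$ plus a term of size $\tilde O(1/T)$ determined by $u_n$. Taylor's formula gives

$$\mathbb E[\psi(u_{n+1})-\psi(u_n)\mid u_n]\ge\tfrac12\chi(u_n)\operatorname{Var}(\xi_n\mid u_n)-\tilde O\big(\delta/T+T^{-3/2}/\delta\big).$$

The time average of the left side tends to zero, because $\psi$ is bounded. So the times with $u_n\ge L_1$ and $\operatorname{dist}(u_n,\Lambda)\le\delta$ have density $\tilde O(T^{-1/4})$.

*Step 3: most windows repeat $A_j$.* Let $H=\lceil T^{1/8}\rceil$. Call $n$ *good* if

$$L_1\le u_n\le L_0+c+a,\qquad\operatorname{dist}(u_n,\Lambda)>\delta,\qquad\sum_{i<H}|\xi_{n+i}|<\delta/4 .$$

By Markov's inequality, the last condition fails with density $O(HT^{-1/2}/\delta)=O(T^{-1/8})$. So the times with $u_n\ge L_1$ that are not good have density $\tilde O(T^{-1/8})$.

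Let $n$ be good and $j$ large. For $H$ steps, the deterministic orbit $S^i(u_n)$ stays more than $3\delta/4$ from $\Lambda$, and hence more than $\delta/2$ from the thresholds. By induction, the random orbit stays within $\delta/4$ of it and spells the same letters.

By Lemma 2(i), (5) and (7), the deterministic orbit reaches $[0,L_j)$ in $\tilde O(1)$ steps, at a point larger than $3\delta/4$. It then repeats $A_j$ at least $\lfloor3\delta/(4L_{j+1})\rfloor\ge H$ times. Since $|A_j|=\tilde O(1)$, the mean of $s(b_n),\dots,s(b_{n+H-1})$ is $\mu_j+\tilde O(1/H)$.

By Step 1, every late time is within $O(1)$ of a time with $u_n\ge L_1$. So the same estimate holds for all windows of length $H$, apart from a set of starting times of density $\tilde O(T^{-1/8})$. Averaging over windows proves (10). ∎

### A.4 Sharpness

*Proof of Proposition 3.* (i) Only two block sizes $s_-<1<s_+$ occur, and $r$ agrees with its chord at both. So (1) gives $G_N/T\to m(s_-,s_+)$.

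(ii) Let $a=r(2)$, $c=-r(0)$ and $x^*=\sup\{x:s(e^x)\ge1\}$. The interval $I=[x^*-c,x^*+a]$ is invariant for $\ln b_n$. An orbit that never enters it is monotone and has $s_n\to1$, contrary to the assumption. So $\ln b_n\in I$ eventually.

The difference between $r$ and its chord over $[0,2]$ is nonnegative and vanishes only at $0$ and $2$. By (1), its time average tends to zero along any subsequence with $G_N\to UT$. Hence there are arbitrarily long and late windows in which all $s_n$ are arbitrarily close to $\{0,2\}$.

In such windows, $\ln b_n$ approximates an orbit of the rotation by $a$ modulo $a+c$. This rotation is irrational, since no positive power of $9/8$ is a power of $8/7$. The points of these windows therefore become dense in $I$. Since $s$ is nonincreasing and left-continuous, $s(e^x)=2$ for $x\le x^*$ and $s(e^x)=0$ for $x>x^*$. The argument of (i) now applies. ∎
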